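# Robust Information Sale on Network: Gaussian Signals and the Lovász Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist sells data at personalized prices to buyers who have quadratic losses and a Gaussian prior, and who talk on an undirected network. She knows the network but not what is said on it: a buyer may hear any garbling of the signals that his neighbors bought. We show that, over jointly Gaussian signals of any finite dimension and any correlation, the supremum of the revenues she can guarantee equals the value of the data times the *Lovász number* of the network. It suffices to sell each buyer one number, his neighbors' forecast error. On almost all networks of $n$ buyers the multiplier is of order $\sqrt n$, against $\log n$ for selling to a maximum independent set. If arbitrary signals are allowed, this revenue remains optimal on perfect networks, and optimal within a factor $O(\sqrt{\log n})$ on almost all networks. On some networks, however, non-Gaussian signals do unboundedly better.

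## 1 Introduction

Vendors of financial and economic data can control who logs in to a database. They have little control over what subscribers say afterwards. One subscriber forwards a whole report, another quotes a rounded figure at a seminar, and a third contributes to a consensus forecast. Each conversation changes what the listener would pay for his own subscription.

Do, Han and Li (2024) ask how much a monopolist can earn when buyers share information on a network. In their model, signals have independent errors and each buyer sees his neighbors' signals exactly. When the prior is noisy, the seller serves a maximum independent set. Her revenue is then the value of the data times the independence number $\alpha(G)$.

That contract works no matter what buyers tell each other. More elaborate designs need not. For example, a seller can give two linked buyers the data plus and minus the same large noise. Each pays almost the full value if he expects to see the other's signal, and almost nothing if he expects silence. This raises the question of the present paper: how much can a seller guarantee if she designs the signals and knows who talks to whom, but does not know what they say?

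We answer it exactly, on every undirected network, for jointly Gaussian signals sold at personalized prices. Each buyer may hear any garbling of his neighbors' signals. The prices that survive all such communication, measured in units of the value of the data, form the theta body of the network (Theorem 1). The optimal precision and profit are therefore given by the formulas of Do, Han and Li with the Lovász number $\vartheta(G)$ in place of $\alpha(G)$ (Theorem 2). The seller may serve linked buyers, but she makes their signals statistically independent. Her problem becomes a semidefinite program, whereas finding a maximum independent set is NP-hard.

The main work is the upper bound. Correlation can make neighbors' signals complements, and a signal with many coordinates can hedge between silence and sharing. If each link transmits everything or nothing, hedging raises the multiplier to the fractional independence number (Proposition 2). Theorem 1 shows that, for Gaussian signals, the entire gain from hedging disappears once a buyer may hear a noisy weighted sum of what his neighbors know.

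We also examine the restriction to Gaussian signals. It costs nothing on perfect networks, and at most a factor $O(\sqrt{\log n})$ of revenue on almost all networks (Theorem 3 and its corollaries). It cannot be dropped in general (Proposition 3).

### 1.1 Related Literature

The paper draws on four lines of work. The first concerns the sale of information. The closest paper is Do, Han and Li (2024), whose preferences, network and cost function we keep. Independent sets arise there for the same reason as in the public goods game of Bramoullé and Kranton (2007). Adding personalized noise to limit leakage goes back to Admati and Pfleiderer (1986), where information leaks through asset prices. Bimpikis, Crapis and Tahbaz-Salehi (2019) study sales to competing firms. Polanski (2007) and Manea (2021) study resale on networks.

The second is information design with spillovers or privacy constraints. Babichenko et al. (2022) and Galperti and Perego (2025) use secret sharing when the designer knows exactly which signals each agent sees. He, Sandomirskiy and Tamuz (2021) study mutually independent signals and the limits on their joint informativeness. Our optimal signals are a network version of theirs. Here independence is required only across links, and it is derived from profit maximization.

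The third is robust design. We use a worst-case criterion, as do Carroll (2015) and Brooks and Du (2021). Our worst-case value of a signal is the squared-error analogue of the intrinsic information of Maurer and Wolf (1999).

Finally, the number $\vartheta(G)$ is due to Lovász (1979), and the theta body to Grötschel, Lovász and Schrijver (1986). The three convex sets that appear below also describe classical, quantum and more general correlations in Cabello, Severini and Winter (2014). Duan and Winter (2016) interpret $\vartheta(G)$ through quantum channels. To our knowledge, the characterization in Theorem 1 is new.

## 2 Model

The buyers are $N=\{1,\dots,n\}$. Buyer $i$ takes an action $a_i\in\mathbb R$ and receives $-(a_i-\theta)^2$, less any payment, where $\theta\sim\mathcal N(0,1/z_0)$. The buyers form an undirected network $G$. The set $N_i$ of neighbors of $i$ excludes $i$.

At cost $\gamma z$, with $\gamma>0$, the seller collects a database $D=\theta+\epsilon$. The error $\epsilon\sim\mathcal N(0,1/z)$ is independent of $\theta$. To an otherwise uninformed buyer, the database is worth
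$$V(z)=\frac1{z_0}-\frac1{z_0+z}.$$
Let $X=D/\sqrt{\operatorname{Var}D}$. Then $X$ is standard normal and $E[\theta\mid D]=\sqrt{V(z)}\,X$. The choice $z=0$ means that the seller stays out of the market.

A *product* is a profile of signals $s=(s_1,\dots,s_n)$, with values in standard Borel spaces, computed from $X$ and an independent random device. A signal may be null. The product is *Gaussian* if each $s_i$ is a finite-dimensional vector and $(X,s)$ is jointly normal. In that case we take all means to be zero. A *contract* $C=(z,s,p)$ consists of a precision, a product and prices $p_i\ge0$.

Write $s_T=(s_j)_{j\in T}$. A *garbling* of $s_T$ is a random variable computed from $s_T$ and a further independent random device. A *communication rule* specifies a garbling $Y_{i,T}$ of $s_T$ for each buyer $i$ and each $T\subseteq N_i$. This is what $i$ hears when his purchasing neighbors are $T$.

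Events unfold in the following order.

1. The seller publicly offers a contract.
2. A communication rule, which may depend on the contract, becomes known to the buyers.
3. The buyers simultaneously accept or reject. Let $M$ be the set of those who accept.
4. Buyer $i$ observes $T=M\cap N_i$, the message $Y_{i,T}$, and $s_i$ if $i\in M$. He then acts.

The seller's profit is $\sum_{i\in M}p_i-\gamma z$. The *guarantee* of a contract is the infimum of her expected profit over all communication rules and all Nash equilibria, pure or mixed, of the buyers' game.

Do, Han and Li fix the rule $Y_{i,T}=s_T$. They also let each buyer draw an independent error from the data, while here all signals come from one database. Their optimal contract earns the same profit under both technologies, and Remark 2 carries our result over to theirs.

## 3 Analysis

### 3.1 Consumer Behaviors

For random variables, write $\langle f,g\rangle=E[fg]$ and $\|f\|^2=E[f^2]$. A buyer's best action is his posterior mean. If he hears $Y$, his willingness to pay for $s_i$ is therefore $V(z)\Delta(s_i\mid Y)$, where
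$$\Delta(s_i\mid Y)=E\operatorname{Var}(X\mid Y)-E\operatorname{Var}(X\mid s_i,Y)=\big\|E[X\mid s_i,Y]-E[X\mid Y]\big\|^2 .$$

**Definition 1.** The *robust value* of the product $s$ to buyer $i$ is
$$r_i(s)=\inf\{\Delta(s_i\mid Y): Y\text{ is a garbling of }s_{N_i}\}.$$

The seller could offer a contract that different buyers accept under different rules. The first lemma shows that this does not help her. For $R\ge0$, let
$$\Pi(R)=\max_{z\ge0}\,\{RV(z)-\gamma z\}.$$
If $z_0<\sqrt{R/\gamma}$, the maximizer is $z=\sqrt{R/\gamma}-z_0$ and $\Pi(R)=R/z_0+\gamma z_0-2\sqrt{\gamma R}$. Otherwise $\Pi(R)=0$.

**Lemma 1.** *Let $\mathcal S$ be either the class of Gaussian products or the class of all products, and let $R=\sup_{s\in\mathcal S}\sum_i r_i(s)$. Fix $z>0$ and $s\in\mathcal S$.*

*(i) If $p_i<V(z)r_i(s)$, accepting is strictly dominant for buyer $i$ under every rule.*

*(ii) For each $\eta>0$ there is a rule under which, at all prices and in all equilibria, expected revenue is at most $V(z)(R+\eta)$.*

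*Hence the supremum of the guarantee over contracts with products in $\mathcal S$ is $\Pi(R)$.*

By (ii), the upper bound holds even if the seller sets prices after learning the rule and also selects the equilibrium. The contract of Do, Han and Li yields $\Pi(\alpha(G))$.

### 3.2 Optimal Contract

**Definition 2.** An *orthogonal labeling* of $G$ consists of unit vectors $c,u_1,\dots,u_n$ in a Euclidean space such that $u_i\cdot u_j=0$ whenever $i$ and $j$ are linked. The *theta body* $\mathrm{TH}(G)$ is the set of vectors $q$ with $q_i=(c\cdot u_i)^2$ for some orthogonal labeling. The *Lovász number* is $\vartheta(G)=\max_{q\in\mathrm{TH}(G)}\sum_iq_i$.

Let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of independent sets. Let $\mathrm{QSTAB}(G)$ be the set of $q\ge0$ whose sum over each clique is at most one. Maximizing $\sum_iq_i$ over these two sets gives $\alpha(G)$ and the fractional independence number $\alpha^*(G)$, respectively. A network is *perfect* if, in every induced subgraph, the chromatic number equals the size of the largest clique.

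We use two facts from Grötschel, Lovász and Schrijver (1986; 1988, Section 9.3).

- **(F1)** A vector $q\ge0$ lies in $\mathrm{TH}(G)$ if and only if $\sum_iq_iv_iv_i^\top\preceq I$ for all unit vectors $v_1,\dots,v_n$ such that $v_i\cdot v_j=0$ whenever $i\ne j$ are *not* linked.
- **(F2)** $\mathrm{STAB}(G)\subseteq\mathrm{TH}(G)\subseteq\mathrm{QSTAB}(G)$. The three sets coincide if $G$ is perfect. Otherwise both inclusions are strict.

Given an orthogonal labeling, draw a standard normal vector $\zeta$ in $c^\perp$, independently of $X$. The associated *orthogonal product* is
$$s_i=(c\cdot u_i)X+u_i\cdot\zeta ,$$
with $s_i$ replaced by the null signal if $c\cdot u_i=0$. Each buyer who is served receives a noisy copy of the data. Across a link, the negative covariance of the noise exactly cancels the covariance due to the data.

**Lemma 2.** *In an orthogonal product, $\Delta(s_i\mid Y)=(c\cdot u_i)^2$ for every garbling $Y$ of $s_{N_i}$.*

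Our main theorem says that no Gaussian product has robust values beyond those of orthogonal products.

**Theorem 1.** *For every network $G$,*
$$\{(r_1(s),\dots,r_n(s)): s\text{ is a Gaussian product}\}=\mathrm{TH}(G).$$

The proof starts from vectors $v_i$ that violate (F1). It uses the products $v_i\cdot v_j$ as the weights with which buyer $i$ hears reports from his neighbors. The reports solve a linear system, in which each buyer forecasts a multiple of $X$ net of a multiple of his neighbors' weighted reports. We then compare three situations for each buyer: he hears nothing, he hears the weighted sum, or he hears it with a particular amount of noise. High values in all three situations for all buyers would contradict an eigenvalue bound.

**Theorem 2.** *Let $\vartheta=\vartheta(G)$ and assume $z_0<\sqrt{\vartheta/\gamma}$. The supremum of the guarantee over contracts with Gaussian products is*
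$$\Pi(\vartheta)=\frac{\vartheta}{z_0}+\gamma z_0-2\sqrt{\gamma\vartheta}.$$
*It is approached as follows.*

*(i) The product is the orthogonal product of a point $q\in\mathrm{TH}(G)$ with $\sum_iq_i=\vartheta$.*

*(ii) The precision is $z=\sqrt{\vartheta/\gamma}-z_0$ and the prices are $p_i=q_i\big(1/z_0-\sqrt{\gamma/\vartheta}\big)$.*

*At these prices, accepting is a best response under every rule, whatever the other buyers do. Any proportional discount makes it strictly dominant for every buyer with $q_i>0$.*

The assumption on $z_0$ says only that collecting data is worthwhile. The maximization over $\mathrm{TH}(G)$ can be solved to any accuracy in polynomial time (Grötschel, Lovász and Schrijver, 1988).

**Example 1.** On a cycle of five buyers, $\alpha=2$ and $\vartheta=\sqrt5$. Lovász's labeling is $c=(1,0,0)$ and
$$u_i=\big(5^{-1/4},\ \rho\cos(4\pi i/5),\ \rho\sin(4\pi i/5)\big),\qquad \rho^2=1-5^{-1/2}.$$
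All five buyers receive signals of the same precision and pay $V(z)/\sqrt5$. The gain over the independent set thus requires no quality discrimination.

**Remark 1.** The upper bound uses only messages that consist of one number, a linear function of the neighbors' signals plus independent normal noise. Theorems 1 and 2 therefore hold for any class of garblings that includes these.

**Remark 2.** Suppose, as in Do, Han and Li, that each buyer reads the data with his own independent error $\epsilon_i$ of precision $z$. Build the optimal orthogonal product from $X=\sqrt{z_0}\,\theta$, and rescale each non-null signal to the form $\theta+\eta_i$. The signals $\theta+\eta_i+\epsilon_i$ remain independent across links. As in Lemma 2, buyer $i$ always values his signal at
$$\frac{q_iz}{z_0(z+q_iz_0)}\ge q_iV(z).$$
So the seller can still approach $\Pi(\vartheta)$. By Theorem 1 and Lemma 1(ii), applied with this $X$, no Gaussian signals guarantee more than $\vartheta/z_0$. The ratio of the two bounds tends to one as $z_0\to0$.

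### 3.3 Welfare Analysis

Every buyer outside a maximum independent set has an informed neighbor. The optimal orthogonal product has a corresponding property.

**Proposition 1.** *In the contract of Theorem 2, every buyer $i$ satisfies*
$$E[X\mid s_i]=X-E[X\mid s_{N_i}].$$
*If all buyers accept and share their signals fully, each learns the whole database. Their total gain over having no information is then $(n-\vartheta)V(z)$.*

Each buyer is sold exactly the error in his neighbors' pooled forecast. Under full sharing the added noise destroys no surplus, and the only distortion is in precision. A planner would choose $\sqrt{n/\gamma}-z_0$, which exceeds the seller's choice whenever $G$ has a link. Do, Han and Li obtain the opposite comparison because, in their technology, each buyer served creates a new independent observation.

### 3.4 All-or-Nothing Sharing

Call a rule *all-or-nothing* if each $Y_{i,T}$ equals $s_{T'}$ for some $T'\subseteq T$.

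**Proposition 2.** *If only all-or-nothing rules can occur, the supremum of the guarantee is $\Pi(\alpha^*(G))$, both for Gaussian products and for all products.*

**Example 2.** On the five-cycle, $\alpha^*=5/2$. Write $X=(X_1+X_2)/\sqrt2$ with independent standard normal terms, and give $X_1$ to every buyer. On each link, give the two ends $X_2$ plus and minus a large noise specific to that link. A buyer who hears nothing pays for $X_1$. A buyer who sees a neighbor's signal pays to unlock $X_2$. In both cases he values his signal at about $V(z)/2$. But the value collapses if a neighbor mentions $X_1$ and nothing else.

Partial disclosure is thus what holds the Gaussian seller down to the Lovász number.

### 3.5 General Products

We now allow arbitrary products. Let $R(G)=\sup_s\sum_ir_i(s)$, so that the best guarantee is $\Pi(R(G))$.

Consider the symmetric matrices $A$ with $A_{ij}=1$ whenever $i=j$ or $i,j$ are not linked. Lovász (1979) shows that $\vartheta(G)$ is the minimum of their largest eigenvalue. Let $\Lambda(G)\in[1,n]$ be the minimum of their operator norm.

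**Theorem 3.** *For every network $G$ and every product $s$:*

*(i) $r(s)\in\mathrm{QSTAB}(G)$;*

*(ii) $\sum_ir_i(s)\le53\,\Lambda(G)\sqrt{\log(en/\Lambda(G))}$.*

Part (i) identifies the networks on which independent sets are the right way to sell. For the next statement, let buyer $i$'s loss be multiplied by a commonly known stake $w_i>0$.

**Corollary 1.** *Selling the plain database to an independent set approaches the best guarantee over all contracts, for every profile of stakes, if and only if $G$ is perfect. In particular, $R(G)=\vartheta(G)=\alpha(G)$ on perfect networks.*

Trees, bipartite networks and the core-periphery networks of Do, Han and Li are perfect. A typical network behaves very differently.

**Corollary 2.** *Let each link be present independently with probability $1/2$. With probability tending to one,*
$$\alpha(G)=\Theta(\log n),\qquad\vartheta(G)=\Theta(\sqrt n),\qquad R(G)=O(\sqrt{n\log n}),\qquad\alpha^*(G)=\Omega(n/\log n).$$

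Only the bound on $R(G)$ is new in this list. The estimate of $\vartheta(G)$ is due to Juhász (1982). Our last result shows that $\Lambda(G)$ cannot be replaced by $\vartheta(G)$ in Theorem 3.

**Proposition 3.** *For every $\eta>0$ there is a network with $\vartheta(G)\le\eta n$ and $R(G)\ge n/300$.*

## 4 Conclusion

We have solved the problem of a data seller who uses Gaussian signals and knows the buyers' network but not their conversations. Her revenue guarantee is governed by the Lovász number, and she obtains it by making linked buyers' signals independent. Selling to an independent set is the special case in which each buyer receives everything or nothing. That special case suffices for all stakes exactly on perfect networks.

Several questions remain. We have not determined $R(G)$ on general networks, and we do not know whether the logarithmic factor in Theorem 3 is needed. We have also allowed a buyer to hear a joint summary of his neighbors' signals. If each neighbor must garble his own signal independently, the Gaussian multiplier lies between $\vartheta(G)$ and $\alpha^*(G)$, and its exact value is open.

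## Appendix: Proofs

**Proof of Lemma 1.** A garbling of $s_T$ with $T\subseteq N_i$ is a garbling of $s_{N_i}$. This gives (i).

For (ii), choose each $Y_{i,T}$ to minimize $\Delta(s_i\mid Y)$ over garblings of $s_T$, to within $\eta/n$. Let $s^M\in\mathcal S$ be the product obtained by making the signals outside $M$ null. Take any equilibrium, with random set of purchasers $M$. A buyer who accepts with positive probability has
$$p_i\le V(z)\,E_M\,\Delta(s_i\mid Y_{i,M\cap N_i}).$$
His decision is independent of $M\cap N_i$. Expected revenue is therefore at most
$$V(z)\,E_M\sum_{i\in M}\Delta(s_i\mid Y_{i,M\cap N_i})\le V(z)\Big(E_M\sum_{i\in M}r_i(s^M)+\eta\Big)\le V(z)(R+\eta).$$
So no guarantee exceeds $\Pi(R)$. By (i), the prices $(1-\eta)V(z)r_i(s)$ approach this bound for suitable $z$ and $s$ and small $\eta$. ∎

**Proof of Lemma 2.** The null case is immediate. Otherwise $s_i$ has variance one, and its covariance with each non-null neighboring signal $s_j$ is $u_i\cdot u_j=0$. Write $X=(c\cdot u_i)s_i+X'$. By joint normality, $s_i$ is independent of $(X',s_{N_i})$, and hence of $(X',Y)$. Thus $E[X\mid s_i,Y]-E[X\mid Y]=(c\cdot u_i)s_i$. ∎

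**Proof of Theorem 1.** By Lemma 2, every point of $\mathrm{TH}(G)$ is attained. For the converse, fix a Gaussian product and write $r_i=r_i(s)\le1$. Let $U_i$ be the span of the coordinates of $s_i$, and let $P_i$ be the orthogonal projection onto $U_i$.

*Step 1: An inequality for one buyer.* Fix $i$ and a number $q$ with $0<q<r_i$. Let $t\in\mathbb R$, let $h\in U_i$, and let $y$ be a linear function of $s_{N_i}$. Define
$$\Phi_q(t,h,y)=2t\langle X,h\rangle-\langle h,h+y\rangle+q\big(\|tX-h-y\|^2-t^2\big),\qquad\kappa(q)=\frac{1-2q}{2(1-q)}.$$

*Claim. If $h=P_i(tX-\kappa(q)y)$, then $\Phi_q(t,h,y)>0$ unless $t=0$ and $y=0$. In that case $h=0$ and $\Phi_q=0$.*

Write $P=P_i$ and $\kappa=\kappa(q)$. Expanding the square gives
$$\Phi_q=(1-q)\big(2\langle h,tX-\kappa y\rangle-\|h\|^2\big)+q\big(\|tX-y\|^2-t^2\big).$$
For the stated $h$, this becomes
$$\Phi_q=(1-q)\|h\|^2+q\big(\|tX-y\|^2-t^2\big).$$
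The claim follows when $t=0$. When $t\ne0$, we may divide $(t,h,y)$ by $t$ and assume $t=1$.

Write $f^\perp=f-Pf$, and put
$$g(x)=\|P(X-xy)\|^2,\qquad\sigma=2\langle X,y\rangle-\|y\|^2,\qquad\tau=2\langle X^\perp,y^\perp\rangle-\|y^\perp\|^2.$$
Then $\sigma-\tau=2\langle PX,Py\rangle-\|Py\|^2$, so
$$g(\kappa)-g(1-\kappa)=(1-2\kappa)(\sigma-\tau)=\frac q{1-q}(\sigma-\tau).$$
We therefore have two expressions for $\Phi_q$:
$$\Phi_q=(1-q)g(\kappa)-q\sigma=(1-q)g(1-\kappa)-q\tau.\tag{1}$$
If $\tau<0$, the second expression is positive. Suppose that $\tau\ge0$, and consider three garblings of $s_{N_i}$.

(a) *Silence.* Here $r_i\le\|PX\|^2$. Hence $\tau=\|X^\perp\|^2-\|X^\perp-y^\perp\|^2\le1-r_i$.

(b) *The message $y$.* Here $r_i\le\operatorname{Var}(X\mid y)\le\|X-y\|^2=1-\sigma$. Hence $\sigma\le1-r_i$.

(c) *The message $Y=y+\xi$, where $\xi\sim\mathcal N(0,\tau)$ is independent.* Let $f=X-Y/2$, so that $f^\perp=X^\perp-(y^\perp+\xi)/2$. By the choice of variance,
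$$\langle f^\perp,Y\rangle=\langle X^\perp,y^\perp\rangle-\tfrac12\big(\|y^\perp\|^2+\tau\big)=0.$$
Thus $f^\perp$ is orthogonal to $U_i$ and $Y$, while $X-f^\perp=Y/2+Pf$ lies in their span. Joint normality gives $\operatorname{Var}(X\mid s_i,Y)=\|f^\perp\|^2$. Also $\operatorname{Var}(X\mid Y)\le\|f\|^2$. Hence $r_i\le\|Pf\|^2=g(1/2)$.

Average the two expressions in (1) and use the convexity of $g$:
$$\Phi_q\ge(1-q)g(1/2)-q\,\frac{\sigma+\tau}2\ge(1-q)r_i-q(1-r_i)=r_i-q>0.$$
This proves the claim.

*Step 2: An inequality for the network.* Suppose that $r\notin\mathrm{TH}(G)$. By (F1) there are unit vectors $v_i$, orthogonal for distinct unlinked buyers, such that $\sum_ir_iv_iv_i^\top$ has largest eigenvalue $\lambda>1$. Let $d$ be a corresponding unit eigenvector.

From now on, indices range over the buyers with $r_i>0$. Put $q_i=r_i/\lambda\in(0,r_i)$ and $d_i=d\cdot v_i$. Then
$$\sum_iq_iv_iv_i^\top\preceq I,\qquad\sum_iq_id_i^2=1.\tag{2}$$
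For any $t\in\mathbb R$ and any $h_i\in U_i$, define
$$y_i=\sum_{j\ne i}(v_i\cdot v_j)h_j,\qquad F=tXd-\sum_jh_jv_j.$$
Only neighbors of $i$ contribute to $y_i$, so it is a linear function of $s_{N_i}$. The random vector $F$ satisfies
$$v_i\cdot F=td_iX-h_i-y_i,\qquad E|F|^2=t^2-\sum_i\big(2td_i\langle X,h_i\rangle-\langle h_i,h_i+y_i\rangle\big).$$
Using both parts of (2), we obtain
$$\sum_i\Phi_{q_i}(td_i,h_i,y_i)=\sum_iq_iE(v_i\cdot F)^2-E|F|^2\le0.\tag{3}$$

*Step 3: Choosing the reports.* Consider the equations
$$h_i=P_i\big(td_iX-\kappa(q_i)y_i\big)\quad\text{for all }i.$$
They form a homogeneous linear system in $(t,h)$, with $\sum_i\dim U_i$ equations and one more unknown. So there is a nonzero solution.

At this solution every term on the left of (3) is nonnegative by Step 1, so every term is zero. Step 1 then gives $td_i=0$ and $h_i=0$ for all $i$. By (2), some $d_i$ is nonzero, so $t=0$. This contradicts the choice of a nonzero solution. ∎

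**Proof of Theorem 2.** By Theorem 1, the number $R$ in Lemma 1 equals $\vartheta$ for Gaussian products. The stated $z$ maximizes $\vartheta V(z)-\gamma z$, and at this precision $V(z)=1/z_0-\sqrt{\gamma/\vartheta}$. By Lemma 2, buyer $i$'s willingness to pay is exactly $q_iV(z)$, under every rule and for every set of other purchasers. ∎

**Proof of Proposition 1.** For each $j$ with $q_j=0$, replace $u_j$ by a unit vector in a new orthogonal direction. This changes neither $q$ nor the product.

Fix $i$, and let $w$ be the component of $c$ orthogonal to all $u_j$ with $j\in N_i$. Then $|c\cdot u_i|=|w\cdot u_i|\le|w|$. If the inequality were strict, replacing $u_i$ by $w/|w|$ would give an orthogonal labeling with value above $\vartheta$. So equality holds, and $w=(c\cdot u_i)u_i$.

The isometry $x\mapsto x\cdot(Xc+\zeta)$ turns this identity into $X-E[X\mid s_{N_i}]=E[X\mid s_i]$. Under full sharing, buyer $i$ therefore learns $X$ and gains $(1-q_i)V(z)$ net of his payment. Summing over $i$ completes the proof. ∎

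**Proof of Proposition 2.** The proof of Lemma 1 applies with $r_i$ replaced by $\tilde r_i(s)=\min_{T\subseteq N_i}\Delta(s_i\mid s_T)$. For any product and any clique $K=\{i_1,\dots,i_k\}$,
$$\sum_{l=1}^k\tilde r_{i_l}(s)\le\sum_{l=1}^k\Delta(s_{i_l}\mid s_{i_1},\dots,s_{i_{l-1}})=1-E\operatorname{Var}(X\mid s_K)\le1.\tag{4}$$
So $\tilde r(s)\in\mathrm{QSTAB}(G)$, which gives the upper bound.

For the lower bound, take $q\in\mathrm{QSTAB}(G)$ and write $q(K)=\sum_{j\in K}q_j$. Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion with $B_1=X$. Following the idea of Ito, Saito and Nishizeki (1987), we share one secret within each nonempty clique $K$. Let $(\eta_{Kj})_{j\in K}$ be independent standard normal variables minus their average, drawn independently of $B$ and across cliques. Set
$$s_j=\big(B_{q(K)}+\lambda\eta_{Kj}\big)_{K\ni j}.$$

Consider the signals of a set $S$. If $K\subseteq S$, the coordinates for $K$ reveal exactly $B_{q(K)}$ and irrelevant noise. If $K\not\subseteq S$, any observed coordinates for $K$ carry noise whose covariance is $\lambda^2$ times a nonsingular matrix. Their precision vanishes as $\lambda\to\infty$. By the Markov property,
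$$\operatorname{Var}(X\mid s_S)\to1-b(S),\qquad b(S)=\max\{q(K):K\subseteq S\text{ is a clique}\},$$
where $b(\emptyset)=0$. For $T\subseteq N_i$ we have $b(T\cup\{i\})=b(T)+q_i$. Hence $\tilde r_i(s)\to q_i$ for every $i$. ∎

**Proof of Theorem 3.** Part (i) follows from (4), since $r_i\le\tilde r_i$.

For (ii), we first build a public message that makes the average signal nearly worthless. We then show that a typical neighborhood can imitate this message. Revealing adaptive noisy averages is in the spirit of stochastic localization (Eldan, 2013).

Let $A$ attain $\Lambda=\Lambda(G)$. Put
$$\varepsilon=\Lambda/n,\qquad L=\sqrt{2\log(e/\varepsilon)},\qquad\delta=6L\varepsilon.$$
Let $\hat X$ be $X$ clipped to $[-L,L]$, and define $\hat\Delta$ like $\Delta$ with $\hat X$ in place of $X$. With $\varphi$ the standard normal density,
$$\|X-\hat X\|^2=2\int_0^\infty x^2\varphi(x+L)\,dx\le e^{-L^2/2}=\varepsilon/e.$$
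The map $E[\,\cdot\mid s_i,Y]-E[\,\cdot\mid Y]$ is an orthogonal projection. Therefore
$$\sqrt{\Delta(s_i\mid Y)}\le\sqrt{\hat\Delta(s_i\mid Y)}+\sqrt{\varepsilon/e}.\tag{5}$$

*Step 1: Stability.* Let $\mathbb P$ and $\mathbb Q$ be two laws of $(\hat X,s_i,Y)$. Let $H$ be the $L^2$ distance between the square roots of their densities with respect to a common dominating measure. We show that
$$\sqrt{\hat\Delta_{\mathbb Q}}\le\sqrt{\hat\Delta_{\mathbb P}}+6LH.\tag{6}$$
Put $\psi=\hat X-E_{\mathbb P}[\hat X\mid Y]$ and $f=E_{\mathbb Q}[\psi\mid s_i,Y]$, choosing versions bounded by $2L$. Let $x=\|f\|_{\mathbb Q}$ and $\beta=2LH$.

Under $\mathbb Q$, the function of $Y$ closest to $E_{\mathbb Q}[\hat X\mid s_i,Y]$ is $E_{\mathbb Q}[\hat X\mid Y]$. So $\hat\Delta_{\mathbb Q}\le x^2$. The triangle inequality gives $\|f\|_{\mathbb P}\le x+\beta$. Factor the difference of the densities as a difference of squares and apply Cauchy–Schwarz:
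$$x^2=E_{\mathbb Q}[f\psi]\le E_{\mathbb P}[f\psi]+\beta\big(\|f\|_{\mathbb P}+x\big).$$
Since $f$ is a function of $(s_i,Y)$, we have $E_{\mathbb P}[f\psi]\le\|f\|_{\mathbb P}\sqrt{\hat\Delta_{\mathbb P}}$. Hence
$$x^2-\beta^2\le x^2\le(x+\beta)\Big(\sqrt{\hat\Delta_{\mathbb P}}+2\beta\Big).$$
So $x\le\sqrt{\hat\Delta_{\mathbb P}}+3\beta$, which proves (6).

*Step 2: A public message.* Start from the empty history $Z^0$. Given $Z^t=(Z_1,\dots,Z_t)$, fix bounded Borel versions of
$$\phi_{jt}(s_j,Z^t)=E[\hat X\mid s_j,Z^t]-E[\hat X\mid Z^t],$$
and define the number
$$\delta_t=\frac1n\sum_jE\phi_{jt}^2=\frac1n\sum_j\hat\Delta(s_j\mid Z^t).$$
Stop if $\delta_t\le\delta$. Otherwise let
$$Z_{t+1}=\frac1n\sum_j\phi_{jt}(s_j,Z^t)+\sqrt{\delta_t}\,\xi_{t+1},$$
where $\xi_{t+1}$ is a new standard normal variable.

We have $\langle\hat X-E[\hat X\mid Z^t],Z_{t+1}\rangle=\delta_t$ and $\|Z_{t+1}\|^2\le2\delta_t$. Adding $Z_{t+1}/2$ to the current estimate of $\hat X$ therefore lowers its mean squared error by at least $\delta_t/2>\delta/2$. Since $\operatorname{Var}\hat X\le1$, the process stops at a deterministic time $k\le2/\delta$. At that time,
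$$\frac1n\sum_i\hat\Delta(s_i\mid Z^k)\le\delta.\tag{7}$$

*Step 3: Local imitation.* For buyer $i$, define a message $Y^k=(Y_1,\dots,Y_k)$ using the same functions:
$$Y_{t+1}=\frac1n\sum_j(1-A_{ij})\phi_{jt}(s_j,Y^t)+\sqrt{\delta_t}\,\xi_{t+1}.$$
This is a garbling of $s_{N_i}$, because $A_{ij}=1$ for $j\notin N_i$.

Let $\mathbb P$ be the law of $(X,s,Z^k)$, and $\mathbb Q_i$ the law of $(X,s,Y^k)$. They agree on $(X,s)$. Given $(X,s)$ and a history of length $t$, the next message is normal with variance $\delta_t$ under both laws. The two means differ by $(A\phi_t)_i/n$, where $\phi_t=(\phi_{jt})_j$. The chain rule for relative entropy gives
$$\frac1n\sum_i\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_i)=\sum_{t<k}\frac{E_{\mathbb P}|A\phi_t|^2}{2n^3\delta_t}\le\frac{k\varepsilon^2}2\le\frac{\varepsilon^2}\delta.\tag{8}$$

Finally, combine (5)–(8) with the standard bound $H^2\le\mathrm{KL}$ and with $(a+b+c)^2\le3(a^2+b^2+c^2)$:
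$$\frac1n\sum_ir_i(s)\le3\Big(\delta+\frac{36L^2\varepsilon^2}\delta+\frac\varepsilon e\Big)=36L\varepsilon+\frac{3\varepsilon}e\le53\,\varepsilon\sqrt{\log(e/\varepsilon)}.\qquad∎$$

**Proof of Corollary 1.** With stakes, the proof of Lemma 1 shows that the best guarantee is $\Pi(\sup_sw\cdot r(s))$. Selling the database to independent sets yields $\Pi(\max_{x\in\mathrm{STAB}(G)}w\cdot x)$. If $G$ is perfect, the two agree by Theorem 3(i) and (F2).

Otherwise take $q\in\mathrm{TH}(G)\setminus\mathrm{STAB}(G)$. The set $\mathrm{STAB}(G)$ is compact, convex and closed under lowering coordinates toward zero. So some $w\ge0$ satisfies $w\cdot q>\max_{x\in\mathrm{STAB}(G)}w\cdot x$. Perturb $w$ to make it positive, and scale it so that $\Pi(w\cdot q)>0$. Since $\Pi$ is strictly increasing where it is positive, the orthogonal product of $q$ does strictly better than every independent set. ∎

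**Proof of Corollary 2.** With probability tending to one, the largest independent set and the largest clique both have size $(2+o(1))\log_2n$. This classical fact gives the first estimate. It also gives the last, by taking a constant vector in $\mathrm{QSTAB}(G)$.

Take $A_{ij}=-1$ on links. By Füredi and Komlós (1981), $\Lambda(G)\le(2+o(1))\sqrt n$, and the same holds for the complement $\bar G$. The second estimate follows from $\vartheta\le\Lambda$ and $\vartheta(G)\vartheta(\bar G)\ge n$ (Lovász, 1979). The third follows from Theorem 3(ii). ∎

**Proof of Proposition 3.** The signals will take values in $\{1,2,3\}$ and depend on $X$ only through $\omega=\operatorname{sign}X$.

*Step 1: A lower bound on robust values.* For such signals,
$$\Delta(s_i\mid Y)=\frac2\pi\big\|E[\omega\mid s_i,Y]-E[\omega\mid Y]\big\|^2.$$
Let $f=\mathbf 1\{s_i=1\}-\mathbf 1\{s_i=2\}$. Since $Y$ is a garbling of $s_{N_i}$ and $|\omega|=1$, we have $E\big[fE[\omega\mid Y]\big]\le E\big|E[f\mid s_{N_i}]\big|$. Whenever $E[f^2]>0$, Cauchy–Schwarz gives
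$$r_i(s)\ge\frac2\pi\cdot\frac{\Big(E[f\omega]-E\big|E[f\mid s_{N_i}]\big|\Big)_+^2}{E[f^2]}.\tag{9}$$

*Step 2: An ideal neighborhood.* Let
$$S_+=\frac1{225}\begin{pmatrix}1&1&10\\1&2&0\\10&0&200\end{pmatrix},$$
and obtain $S_-$ by exchanging labels 1 and 2. Both matrices are positive semidefinite, because $450S_+$ is the sum of the outer squares of $(1,2,0)$ and $(1,0,20)$. Their row sums are the probability vectors $\mu_+=(12,3,210)/225$ and $\mu_-=(3,12,210)/225$.

In the *ideal law*, $s_i\sim\mu_\omega$ given $\omega$. Given $(\omega,s_i)$, the neighbors' signals are independent draws from $S_\omega(s_i,\cdot)/\mu_\omega(s_i)$. Then $E[f\omega]=9/225$ and $E[f^2]=15/225$.

The cases $(\omega,s_i)=(+,1)$ and $(-,2)$ are equally likely and give the neighbors the same law. Their contributions to $E[f\mid s_{N_i}]$ cancel. The other two cases with $f\ne0$ have total probability $3/225$, so $E|E[f\mid s_{N_i}]|\le3/225$. For any number of neighbors, the right side of (9) is therefore at least
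$$\frac2\pi\cdot\frac{36}{3375}>\frac1{150}.$$

*Step 3: The network and the product.* Fix integers $d,m\ge1$. Give each buyer $i$ a type $x_i=(x_{i\omega k})_{\omega=\pm,\,k\le m}$, with all coordinates independent and $x_{i\omega k}\sim\mu_\omega$. Define
$$\rho(x,x')=\prod_{\omega,k}\frac{S_\omega(x_{\omega k},x'_{\omega k})}{\mu_\omega(x_{\omega k})\,\mu_\omega(x'_{\omega k})}.$$
This kernel is positive semidefinite, and its mean in either argument is one. Hence the constant function is an eigenfunction with eigenvalue one, and $\rho-1$ is also positive semidefinite.

For large $n$, link each pair $i\ne j$ independently with probability $\bar g_{ij}=d\rho(x_i,x_j)/n$. Let $g_{ij}$ indicate the link, and set $g_{ii}=\bar g_{ii}=0$. The realized types and network are public. The seller secretly draws $k$ uniformly from $\{1,\dots,m\}$ and sets $s_i=x_{i\omega k}$.

In this construction $N_i$ is independent of $x_i$, and $E|N_i|\le d$. Given $N_i$, the columns $(x_{j\omega k})_{j\in N_i\cup\{i\}}$ for $k=1,\dots,m$ are independent draws from the ideal law in state $\omega$. Once the types and network are fixed, the law of $(s_i,s_{N_i})$ given $\omega$ is the empirical law of these columns.

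The right side of (9) is continuous at the ideal law. By the law of large numbers we can choose $m$, depending only on $d$, so that it exceeds $1/150$ with probability at least $0.9$ given any $N_i$ with $|N_i|\le10d$. Markov's inequality gives $|N_i|\le10d$ with probability at least $0.9$. So each buyer has $r_i\ge1/150$ with probability at least $0.8$. By Markov's inequality again, at least half of the buyers do so with probability at least $0.6$. In that event $R(G)\ge n/300$.

*Step 4: The Lovász number.* We use Grothendieck's inequality as in Guédon and Vershynin (2016). Fix $d$ and $m$, and let $n\to\infty$. With probability tending to one, $\sum_{i<j}\bar g_{ij}\le dn$. Condition on such types.

For $\sigma,\tau\in\{\pm1\}^n$, the quantity $\sum_{i,j}(\bar g_{ij}-g_{ij})\sigma_i\tau_j$ is a sum over pairs $i<j$ of independent centered terms. Each is bounded by 2, and their total variance is at most $4dn$. By Bernstein's inequality, the sum exceeds $6n\sqrt d$ with probability at most
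$$\exp\Big(-\frac{36n^2d}{8dn+8n\sqrt d}\Big)\le e^{-2n}.$$
There are $4^n$ choices of $(\sigma,\tau)$. So with probability tending to one, all these sums are at most $6n\sqrt d$. Grothendieck's inequality states that replacing the signs by vectors of length at most one raises the maximum by a factor below 2. Hence
$$\sum_{i,j}(\bar g_{ij}-g_{ij})\,w_i\cdot w_j\le12n\sqrt d\quad\text{whenever all }|w_i|\le1.$$

Take an optimal orthogonal labeling and $w_i=(c\cdot u_i)u_i$. Then $g_{ij}\,w_i\cdot w_j=0$ for all $i,j$, and $|\sum_iw_i|\ge c\cdot\sum_iw_i=\vartheta(G)$. Since $\rho-1$ is positive semidefinite,
$$\frac dn\,\vartheta(G)^2\le\frac dn\sum_{i,j}\rho(x_i,x_j)\,w_i\cdot w_j\le12n\sqrt d+d\max\rho,$$
where the last term accounts for the diagonal. Thus $\vartheta(G)\le4nd^{-1/4}$ with probability tending to one.

Choose $d\ge(4/\eta)^4$. For large $n$, the conclusions of Steps 3 and 4 hold together with positive probability. ∎
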